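\documentclass[12pt]{amsart}
\usepackage{amsmath,amssymb}
\numberwithin{equation}{subsection}
\theoremstyle{plain}
\newtheorem{thm}[subsection]{Theorem}
\newtheorem{lemma}[subsection]{Lemma}
\newtheorem{cor}[subsection]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[subsection]{Definition}
\newtheorem{notn}[subsection]{Notation}
\newtheorem{cont}[subsection]{Contents}
\theoremstyle{remark}
\newtheorem{rem}[subsection]{Remark}
\newcommand{\F}{\mathbb F}
\newcommand{\E}{\mathbb E}
\newcommand{\cA}{\mathcal A}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\cT}{\mathcal T}
\newcommand{\sep}{\operatorname{sep}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title[The capacity of the Bovdi--Geche neuron]{The exact capacity of the Bovdi--Geche neuron with frozen weights}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\begin{abstract}
We determine how large a finite field must be for a single Bovdi--Geche neuron to realise all $q$-valued functions on a grid of $N$ points, when $m$ of its $n+1$ parameters are trained and the other weights are frozen at random values. For input alphabets of bounded size and $m=o(n)$ the answer is $q^{(1+o(1))N/m}$, which matches the counting bound. When only the threshold is trained we also find the limit law at the critical size: over a field with about $\lambda q^N$ elements the neuron realises a proportion $1-e^{-\lambda}+o(1)$ of all functions. Both results rest on an estimate for multiplicative character sums in which the exponent saved grows linearly with the number of variables.
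\end{abstract}
\maketitle

\section{Introduction}

The capacity of a neuron is the amount of information it can store in its trainable parameters. For real threshold functions its study goes back at least to Cover \cite{Cover}. For neurons over finite fields, universality itself was a conjecture of Bovdi and Geche until Bovdi and P\'al \cite{BP} proved it for all sufficiently large fields. They also showed that Aizenberg's periodic complex neuron is universal in a stronger sense: the weights can be fixed in advance, and only the threshold has to depend on the target function. Here we prove this stronger kind of universality over finite fields of asymptotically optimal size, and we show that each further trained weight contributes its full capacity as long as most weights stay frozen. We first recall the setting.

\begin{defn} Let $n\geq1$, $q\geq2$ and $2\leq k_1,\ldots,k_n\leq k$ be integers, and put $N=k_1\cdots k_n$. A field $\F$ with $Q$ elements is admissible if $q$ and all the $k_i$ are proper divisors of $Q-1$. We write $C_d$ for the group of $d$-th roots of unity in $\F$, and $X=C_{k_1}\times\cdots\times C_{k_n}$. Given a primitive element $\varepsilon\in\F^*$, put $h=(Q-1)/q$ and define $\Phi_\varepsilon:\F^*\to C_q$ by
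$$\Phi_\varepsilon(\varepsilon^a)=\varepsilon^{h\lfloor a/h\rfloor}\qquad(0\leq a\leq Q-2).$$
The weights $w_1,\ldots,w_n\in\F$ and the threshold $T\in\F$ realise $f:X\to C_q$ if for every $x\in X$ the element $T+\sum_ix_iw_i$ is nonzero and is mapped to $f(x)$ by $\Phi_\varepsilon$.
\end{defn}

\begin{defn} Let $1\leq m\leq n$ and $\nu=n+1-m$. We split the parameters into the trained part $u=(T,w_1,\ldots,w_{m-1})\in\F^m$ and the frozen part $w=(w_m,\ldots,w_n)\in\F^\nu$. (The $k_i$ are not ordered, so any $m-1$ weights may be the trained ones.) We call $w$ an $m$-universal vector if for every $f:X\to C_q$ there is a $u$ such that $(u,w)$ realises $f$.
\end{defn}

There are $q^N$ functions and $Q^m$ values of $u$, so an $m$-universal vector can only exist if $Q^m\geq q^N$. Our first theorem says that this condition is nearly sufficient.

\begin{thm}\label{thm:main} For every $k\geq2$ and $\eta>0$ there is a $\gamma>0$ with the following property. If $1\leq m\leq\gamma n$ and $\F$ is an admissible field with
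$$Q^m\geq q^{(1+\eta)N},$$
then for every primitive element $\varepsilon$ all but at most $Q^\nu/N$ vectors $w\in\F^\nu$ are $m$-universal.
\end{thm}

Applying this to the extensions of a fixed prime field of characteristic congruent to $1$ modulo $k!\,q$, we get the following

\begin{cor} Fix $k$ and $q$, let $n\to\infty$ and $m=o(n)$. Then the smallest admissible field over which there is an $m$-universal vector has $q^{(1+o(1))N/m}$ elements.\qed
\end{cor}

For $m=1$ we can describe what happens when $Q$ is within a constant factor of the counting bound.

\begin{thm}\label{thm:poisson} Fix $k$, $q$ and $\lambda>0$. Consider any sequence of grids $X$ with $n\to\infty$, together with admissible fields $\F$, primitive elements $\varepsilon$, and sets $\cT\subseteq\F$ such that $|\cT|/q^N\to\lambda$. For $w\in\F^n$ let $\pi_a(w)$ be the proportion of the functions $f:X\to C_q$ which are realised by $(w,T)$ for exactly $a$ thresholds $T\in\cT$. If $w$ is uniformly distributed, then for every $a\geq0$
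$$\pi_a(w)\longrightarrow e^{-\lambda}\frac{\lambda^a}{a!}\qquad\textrm{in probability.}$$
\end{thm}

\begin{cor} If $Q/q^N\to\lambda\in[0,\infty]$, then the proportion of the functions which can be realised by training only the threshold tends to $1-e^{-\lambda}$ in probability. In particular it tends to $1$ if and only if $Q/q^N\to\infty$.\qed
\end{cor}

\begin{rem} The proof in \cite{BP} applies the Weil bound in the variable $T$, and it needs $Q>q^{2N}$ even though all the weights are trained. The same factor $2$ in the exponent appears in the classical work on patterns of power residues \cite{DE}, \cite{Peralta}. McDonald, Sahay and Wyman \cite{MSW} single it out as the barrier in their study of sets shattered by the squares. The neuron whose activation function is the Legendre symbol also occurs in cryptography \cite{SESN}. Our proofs use $\Phi_\varepsilon$ only through Lemma~\ref{lem:smooth}, which is trivial for cosets of the group of $q$-th powers, so both theorems hold for the $q$-th power residue symbol as well. The method needs many more frozen than trained parameters, and we do not obtain the exact exponent when $m/n$ stays away from zero.
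\end{rem}

To get past the Weil bound we take high moments with respect to the frozen weights. Although there are only $O(\log N)$ of them, the resulting character sums have a great deal of cancellation once certain degenerate vectors are left out.

\begin{defn}\label{def:sep} Let $Z=C_{k_m}\times\cdots\times C_{k_n}\subset\F^\nu$. A vector in $\F^\nu$ is sparse if it has at most $\nu/100$ nonzero coordinates. Let $\Delta$ be the set of pairs $(\alpha,\delta)\neq(1,0)$ such that $\alpha\in\F^*$, and $\delta$ is a sparse vector of the form $y-\alpha x$ with $x,y\in Z$. Two elements $t,t'\in\F$, possibly equal, are linked by $w\in\F^\nu$ if
$$t'+\ip\delta w=\alpha t\quad\textrm{for some }(\alpha,\delta)\in\Delta.$$
This relation is symmetric. Also $|\Delta|\leq|Z|^2$, since $x$ and $y$ determine $\alpha$. We say that $w$ separates a set $S\subseteq\F$ if no $t,t'\in S$ are linked by $w$. We put $\sep_S(w)=1$ in this case and $\sep_S(w)=0$ otherwise.
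\end{defn}

All multiplicative characters, including the principal character $\chi_0$, are taken to vanish at $0$. The symbol $\E_w$ denotes the uniform average.

\begin{thm}\label{thm:sum} There is a $c>0$, depending only on $k$, such that the following holds when $\nu$ is large in terms of $k$. Let $S\subseteq\F$, let $\chi_{t,z}$ $(t\in S,\ z\in Z)$ be multiplicative characters, and let $\psi$ be an additive character of $\F^\nu$. Assume that for some $t_1\in S$ at least $2^{-c\nu}|Z|$ of the characters $\chi_{t_1,z}$ are nonprincipal. Then
$$\Big|\E_w\sep_S(w)\psi(w)\prod_{t\in S}\prod_{z\in Z}\chi_{t,z}(t+\ip zw)\Big|\leq(2|S||Z|)^{2\nu+2}Q^{-c\nu}.$$
\end{thm}

To see why some $w$ are left out, take $Z=\{\pm1\}^\nu$ and let every character be quadratic. If a coordinate of $w$ vanishes, the factors cancel in pairs, so these vectors contribute about $\nu/Q$ when $\psi=1$.

We deduce Theorem~\ref{thm:sum} from Deligne's theorem and a vanishing theorem for the cohomology of a hyperplane arrangement. Cohen, Dimca and Orlik \cite{CDO} obtain vanishing from a nonresonance condition along one hyperplane. That condition can fail here along every hyperplane, so we adapt their argument to the intersection of many randomly chosen ones. For this we need a robust variant of Odlyzko's theorem \cite{Odlyzko} that random vertices of the cube span no unexpected vertices.

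\begin{cont} Section~2 contains the result on random points of a grid, and Section~3 the proof of Theorem~\ref{thm:sum}. Theorems~\ref{thm:main} and~\ref{thm:poisson} are derived from it in Sections~4 and~5.
\end{cont}

\section{Random points of a grid and their linear span}

\begin{notn} In this section and the next, constants depend only on $k$, and $\nu$ is large. Write $Z=A_1\times\cdots\times A_\nu$, and let $\mu$ be the union of all the groups $C_{k_i}$, so that $|\mu|\leq k^2$. Let $D$ be the set of sparse vectors of the form $y-\alpha x$ with $x,y\in Z$. In such an expression $\alpha\in\mu$, because a sparse vector has a zero coordinate.
\end{notn}

\begin{lemma}\label{lem:elem} Let $A$ be one of the groups $A_i$.
\begin{enumerate}
\item[(a)] An affine subspace of codimension $e$ contains a proportion at most $2^{-e}$ of any product of subsets of $\F$ with at least two elements each.
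\item[(b)] If $\alpha,\beta\in\F^*$, then $\alpha A+\beta\not\subseteq A$.
\item[(c)] Let $B,B'$ be invertible $r\times r$ matrices, let $\beta\in\F^r$, and let $\xi,\xi'$ be independent and uniform in $A^r$. Then $B\xi+B'\xi'+\beta\in A^r$ with probability at most $(1-k^{-3})^{r/2}$.
\end{enumerate}
\end{lemma}

\begin{proof} In (a), some $e$ coordinates are determined by the others. In (b), inclusion would imply equality. The elements of $A$ sum to zero, so we would get $|A|\beta=0$, while $|A|$ divides $Q-1$.

Let $e(A)$ be the number of solutions of $a_1+a_2=a_3+a_4$ in $A$. By (b) we have $e(A)\leq|A|^3-1$. The corresponding number for both $BA^r$ and $B'A^r$ is $e(A)^r$. Count the pairs $(\xi,\xi')$ in (c) by additive characters and apply H\"older's inequality with exponents $4,4,2$. This bounds their number by $e(A)^{r/2}|A|^{r/2}$, and (c) follows.
\end{proof}

\begin{defn} Let $j\geq1$. A test consists of the following data:
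\begin{itemize}
\item a subspace $\mathcal C\subseteq\F^{j'}$, with $j\leq j'\leq2j$, spanned by vectors with entries in $\mu$;
\item a list of at most $j$ equations $\xi_a=\alpha\xi_b$ with $\alpha\in\mu\cup\{0\}$;
\item a set $I\subseteq\{0,\ldots,j\}$.
\end{itemize}
There are $2^{O(j^2)}$ tests. Given a test, consider the vectors in $\mathcal C\cap A_i^{j'}$ for which the number of violated equations lies in $I$, and let $\Xi_i\subseteq A_i^j$ be the set of their projections to the first $j$ coordinates. The test is thin if $\Xi_i$ has density at most $2^{-d}$ in $A_i^j$ for every $i$, where $d$ is the parameter of the next lemma. It catches $(x_1,\ldots,x_j)\in Z^j$ if for at least $\nu/200$ indices $i$ the $i$-th column of the matrix with rows $x_1,\ldots,x_j$ lies in $\Xi_i$.
\end{defn}

\begin{lemma}\label{lem:span} There are a constant $0<c<1$ and integers $M\geq d\geq4c\nu$ such that, with $j=5M$, every $Z_0\subseteq Z$ with $|Z_0|\geq2^{-c\nu}|Z|$ contains linearly independent points $x_1,\ldots,x_j$ with the following property. Every subspace $G\subseteq\F^\nu$ of dimension at most $j+d$ which contains these points has a subspace $F$ such that
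\begin{enumerate}
\item[(i)] $\dim F\leq2M-2$ and $G\cap D\subseteq F$;
\item[(ii)] every $y\in G\cap Z$ lies in $F$ or equals $\alpha x_a+\delta$ for some $a\leq j$, $\alpha\in\F^*$ and $\delta\in D$.
\end{enumerate}
\end{lemma}

\begin{proof} Choose positive integers $K_1,K_2$ so that for all $d\geq1$ the numbers $R=K_1d$ and $M=K_2d$ satisfy $M\geq2(d+3R)$ and
\begin{equation}\label{eq:const}
k^d(1-k^{-3})^{R/2}\leq2^{-d},\qquad k^{d+3R}(1-k^{-1})^{M/400}\leq2^{-d}.
\end{equation}
Let $d=\lfloor c_1\nu\rfloor$ with $c_1>0$ small, and choose $x_1,\ldots,x_j\in Z$ independently and uniformly. The columns of their matrix are independent. Hence the probability that some thin test catches them is at most
$$2^{O(d^2)}\cdot2^\nu\cdot2^{-d\nu/200}\leq2^{-d\nu/400}.$$
By Lemma~\ref{lem:elem}(a), the probability that they lie in $Z_0$ and are linearly independent is at least $(2^{-c\nu}-2^{j-\nu})^j\geq2^{-2c\nu j}$. If $c$ is small enough then this exceeds $2^{-d\nu/400}$, and $d\geq4c\nu$. So we may fix linearly independent $x_1,\ldots,x_j\in Z_0$ which no thin test catches.

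Let $G$ be as in the statement. Call $y\in G\cap Z$ remote if no vector $y-\alpha x_a$ is sparse. We will show that $G\cap D$ and the set of remote points each span a space of dimension less than $M$; the sum of the two spaces is then the required $F$. In each step below we append at most $j$ points of $Z$ to our matrix as new rows, and let $\mathcal C$ be the column space. Thus an element of $\mathcal C$ is the list of the scalar products of the rows with some $w\in\F^\nu$.

\emph{Sparse vectors.} Suppose that $\delta_l=z_l-\alpha_lz'_l$ $(1\leq l\leq M)$ are linearly independent elements of $G\cap D$. Append the rows $z_l,z'_l$. List the $M$ equations which express $\ip{\delta_l}w=0$, and allow at most $M/50$ violations. Since the $\delta_l$ are sparse, at least half of the columns qualify, so this test catches our points. There are at most $(50e)^{M/50}\leq2^{M/5}$ possible sets of violated equations. For each of them $w$ is orthogonal to at least $49M/50$ given independent vectors of $G$, so $(\ip{x_a}w)_a$ lies in a given space of dimension at most $j+d-49M/50$. Hence $\Xi_i$ has density at most $2^{M/5+d-49M/50}\leq2^{-d}$. The test is thin, a contradiction.

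\emph{Remote points.} Suppose that $y_1,\ldots,y_M$ are linearly independent remote points, and append them as rows. After renumbering them we can write
$$y_l\equiv\sum_{a=1}^jB_{la}x_a\quad\textrm{modulo the span of }y_1,\ldots,y_d.$$
Choose a set $J$ of rows and disjoint sets $I_1,I_2$ of columns of the matrix $B$, all of the same size, such that the submatrices $B_{J,I_1}$ and $B_{J,I_2}$ are invertible and $|J|$ is maximal. (Disjoint invertible submatrices are a familiar tool in Littlewood--Offord theory; see for example \cite{KS}.)

Assume first that $|J|\geq R$. Use the test with no equations and $I=\{0\}$, which clearly catches our points. If $\xi\in\Xi_i$ then $B\xi+\beta\in A_i^M$, where $\beta$ is determined by the values $\ip{y_l}w\in A_i$ for $l\leq d$. So there are at most $k^d$ possibilities for $\beta$. Fix $\beta$ and the coordinates of $\xi$ outside $I_1\cup I_2$, and apply Lemma~\ref{lem:elem}(c) to the rows in $J$. By \eqref{eq:const} the test is thin, a contradiction.

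Therefore $|J|<R$. Let $F_0$ be spanned by the $y_l$ with $l\leq d$ or $l\in J$, and the $x_a$ with $a\in I_1\cup I_2$. These are at most $d+3R$ rows of our matrix. For $l\notin J$ and $s=1,2$, subtract from the $l$-th row of $B$ the combination of the rows in $J$ which clears its entries in $I_s$. If both resulting rows had at least two nonzero entries outside $I_1\cup I_2$, we could enlarge $J,I_1,I_2$. It follows that for every $l$
$$y_l=\alpha_lx_{a(l)}+f_l\quad\textrm{with }\alpha_l\in\F,\ f_l\in F_0.$$
Choose a set $J'$ of at least $M-d-3R\geq M/2$ indices for which the $y_l$ are independent modulo $F_0$. For $l\in J'$ the $\alpha_l$ are nonzero and the $a(l)$ are distinct. Moreover $f_l$ is not sparse, since $y_l$ is remote.

List the equations $\xi_{j+l}=\alpha_l\xi_{a(l)}$ for $l\in J'$, and require at least $|J'|/200$ violations. If $\alpha_l\notin\mu$ we list the equation with $0$ in place of $\alpha_l$; both versions fail everywhere on $A_i^{j+M}$. Our $\nu$ columns have more than $\nu|J'|/100$ violations in total, so at least $\nu/200$ of them qualify, and the test catches our points. Now fix the coordinates belonging to the generators of $F_0$, in one of at most $k^{d+3R}$ ways. This determines all the $\beta_l=\ip{f_l}w$, and at least $M/400$ of those with $l\in J'$ have to be nonzero. By Lemma~\ref{lem:elem}(b), each of the corresponding conditions $\alpha_l\xi_{a(l)}+\beta_l\in A_i$ holds for a proportion at most $1-1/k$ of the values of $\xi_{a(l)}$. By \eqref{eq:const} the test is thin, which is again a contradiction.
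\end{proof}

\section{Hyperplane arrangements and multiplicative character sums}

\begin{notn} We use \'etale cohomology over $\overline\F$ with coefficients in $\overline{\mathbb Q}_\ell\cong\mathbb C$, for a prime $\ell\nmid Q$. Let $\cL_\chi$ and $\cL_\psi$ be the Kummer and Artin--Schreier sheaves with trace functions $\chi$ and $\psi$. Let $E$ be a finite-dimensional vector space over $\F$, and let $\cA$ be a finite family of nonzero vectors of $E$, each carrying a multiplicative character $\chi_a$. For a subspace $G\subseteq E$ let $G^\vee$ be the dual affine space, on which the elements of $G$ are linear forms. Put
$$U_G=G^\vee\setminus\bigcup_{a\in\cA\cap G}\{a=0\},\qquad\cL_G=\bigotimes_{a\in\cA\cap G}a^*\cL_{\chi_a}.$$
We call $G$ $d$-acyclic if $H^i(U_G,\cL_G^{-1})=0$ for $i<d$. By Poincar\'e duality this means that $H^i_c(U_G,\cL_G)=0$ for $i>2\dim G-d$.
\end{notn}

\begin{lemma}\label{lem:lefschetz} Let $\Sigma\subseteq E$ be a subspace containing a member of $\cA$. If every $G\supseteq\Sigma$ with $\dim G/\Sigma\leq d$ is $d$-acyclic, then every $G\supseteq\Sigma$ is $d$-acyclic.
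\end{lemma}

\begin{proof} We use induction on $g=\dim G$. Put $\sigma=\dim\Sigma$; we may assume that $g-\sigma>d$. We have $U_G\cong\mathbb G_m\times U$, where $U$ is the image of $U_G$ in the projective space $\mathbb P$ of lines in $G^\vee$. If $\prod_{a\in\cA\cap G}\chi_a$ is nonprincipal, all cohomology vanishes by the K\"unneth formula. Otherwise $\cL_G^{-1}$ is the pullback of a lisse sheaf on $U$. Let $\mathcal K$ be the derived direct image of that sheaf on $\mathbb P$. It is enough to show that $H^i(\mathbb P,\mathcal K)=0$ for $i<d$.

The inclusion $U\subset\mathbb P$ is affine, so $\mathcal K[g-1]$ is perverse. By Artin's theorem $H^i_c(V,\mathcal K)=0$ for $i<g-1$ and every affine open $V\subseteq\mathbb P$; see \cite[\S4.1]{BBD} for both facts. Let $W\subset\mathbb P$ be the zero locus of $\Sigma$. Its complement is a union of $\sigma$ affine opens, so the Mayer--Vietoris sequence gives $H^i_c(\mathbb P\setminus W,\mathcal K)=0$ for $i<g-\sigma$. Hence $H^i(\mathbb P,\mathcal K)$ injects into $H^i(W,\mathcal K)$ for $i<d$. It remains to show that the stalk of $\mathcal K$ at any $P\in W(\overline\F)$ has no cohomology in degrees below $d$.

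Let $G'$ be spanned by $\Sigma$ and the members of $\cA\cap G$ vanishing at $P$. Then $\Sigma\subseteq G'\subsetneq G$, so $G'$ is $d$-acyclic by induction. Let $\mathcal K'$ be the derived direct image of $\cL_{G'}^{-1}$ on $G'^\vee$. An affine chart of $\mathbb P$ with origin $P$ maps linearly onto $G'^\vee$. By smooth base change, $\mathcal K$ agrees near $P$ with the pullback of $\mathcal K'$, up to a lisse factor of rank one. So $\mathcal K_P\cong\mathcal K'_0$. The complex $\mathcal K'$ is monodromic, that is, its cohomology sheaves are lisse and tame on the orbits of the scaling action. For such a complex the restriction $R\Gamma(G'^\vee,\mathcal K')\to\mathcal K'_0$ is an isomorphism \cite[Lemme~6.1]{Verdier}. Therefore $\mathcal K_P\cong R\Gamma(U_{G'},\cL_{G'}^{-1})$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:local} Let $b_1,\ldots,b_j$ be linearly independent members of $\cA$ with nonprincipal characters, and let $G$ be spanned by them and a subspace $F$. Assume that every other member of $\cA\cap G$ either lies in $F$ or has the form $\alpha b_i+\alpha'a'$ with $\alpha,\alpha'\in\F^*$ and $a'\in\cA\cap F$. Then $G$ is $(j-2\dim F)$-acyclic.
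\end{lemma}

\begin{proof} Consider a nonempty geometric fibre of $U_G\to F^\vee$. The members of $\cA\cap F$ are nonzero constants on it. The coordinates $\tau_i=b_i$ identify it with an open subset of an affine subspace $L\subseteq\mathbb A^j$. Attach each other member of $\cA\cap G$ outside $F$ to one index $i$ as in the hypothesis. On the fibre it is then an affine function of $\tau_i$ which does not vanish at $\tau_i=0$. Thus the extension by zero of $\cL_G$ to $L$ is the restriction of $\mathcal G=\mathcal G_1\boxtimes\cdots\boxtimes\mathcal G_j$, where $\mathcal G_i$ is the extension by zero of a lisse sheaf of rank one on an open subset of $\mathbb G_m$, with nontrivial monodromy at $0$.

Fix a nontrivial additive character $\psi$ of $\F$. Every twist $\mathcal G_i\otimes\cL_\psi(\xi\tau_i)$ is still ramified at $0$, so its compactly supported cohomology is concentrated in degree $1$. Write $L=\phi^{-1}(0)$ for an affine map $\phi:\mathbb A^j\to\mathbb A^e$, and consider the sheaf $\mathcal G\otimes\cL_\psi(\ip\xi{\phi(\tau)})$ on $\mathbb A^j\times\mathbb A^e$. Projecting to $\mathbb A^j$, we see that its compactly supported cohomology is $R\Gamma_c(L,\mathcal G)[-2e]$. Projecting to $\mathbb A^e$ and using the K\"unneth formula, we see that this cohomology vanishes above degree $j+2e$. So $H_c^i(L,\mathcal G)=0$ for $i>j$. By the Leray spectral sequence $H^i_c(U_G,\cL_G)=0$ for $i>j+2\dim F$. Since $\dim G\geq j$, the lemma follows.
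\end{proof}

The next bound is proved by the method of \cite{KatzBetti}.

\begin{lemma}\label{lem:betti} Let $U\subseteq\mathbb A^g$ be the complement of at most $b$ affine hyperplanes, and let $\cL$ be a lisse sheaf of rank one on $U$ whose order is finite and prime to $Q$. Then $\sum_i\dim H^i(U,\cL)\leq(b+3)^g$.
\end{lemma}

\begin{proof} The Euler characteristic of $\cL$ equals that of $U$ (see \cite{Illusie}), which is at most $(b+1)^g$ in absolute value by deletion and restriction. The groups $H^i(U,\cL)$ vanish for $i>g$. For $i<g$ they inject into the corresponding groups of a generic hyperplane section \cite[Corollary~3.4.1]{KatzACT}. By induction on $g$ the sum is therefore at most $(b+1)^g+2(b+3)^{g-1}\leq(b+3)^g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sum}] We may assume that some $w$ separates $S$. The character $\psi$ is a function of $\ip vw$ for some nonzero $v\in\F^\nu$. The characteristic function of a level set of $\ip vw$ is the average over all $\chi$ of $\chi(t_0+\ip vw)$, for a suitable $t_0$. So at the cost of a factor $Q$ we may replace $\psi(w)$ by one function $\chi(t_0+\ip vw)$.

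Let $E=\F\oplus\F^\nu$, and let $\cA$ consist of the following vectors:
\begin{itemize}
\item $(t,z)$ with the character $\chi_{t,z}$, for $t\in S$ and $z\in Z$;
\item $(t'-\alpha t,\delta)$ with $\chi_0$, for $t,t'\in S$ and $(\alpha,\delta)\in\Delta$;
\item $(t_0,v)$ with $\chi$;
\item $e_0=(1,0)$, with the character which makes the product of all the characters principal.
\end{itemize}
These vectors are nonzero, and $|\cA|+3\leq(2|S||Z|)^2$. By homogeneity the average to be estimated equals
\begin{equation}\label{eq:homog}
\frac1{(Q-1)Q^\nu}\sum_{P\in U_E(\F)}\ \prod_{a\in\cA}\chi_a(a(P)).
\end{equation}

Apply Lemma~\ref{lem:span} to the set $Z_0$ of those $z$ for which $\chi_{t_1,z}\neq\chi_0$. Put $b_i=(t_1,x_i)$, and let $\Sigma$ be spanned by $e_0,b_1,\ldots,b_j$. A subspace $G\supseteq\Sigma$ with $\dim G/\Sigma\leq d$ has the form $\F\oplus G_0$, where $G_0$ contains the $x_i$ and has dimension at most $j+d$. Let $F_0\subseteq G_0$ be given by Lemma~\ref{lem:span}. Let $F$ be spanned by $\F\oplus F_0$, together with $(t_0,v)$ if that vector lies in $G$. Then $\dim F\leq2M$.

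A member of $\cA\cap G$ outside $F$ must be of the form $(t,y)$ with $y=\alpha x_i+\delta$ and $\delta\in G_0\cap D$. If it is not $b_i$, then the difference $(t,y)-\alpha b_i=(t-\alpha t_1,\delta)$ is either a member of $\cA\cap F$ or a nonzero multiple of $e_0$. Since $j-2\dim F\geq M\geq d$, Lemma~\ref{lem:local} shows that $G$ is $d$-acyclic. By Lemma~\ref{lem:lefschetz} so is $E$.

By Deligne's theorem \cite[Corollaire~3.3.4]{Deligne}, the eigenvalues of Frobenius on $H^i_c(U_E,\cL_E)$ have absolute value at most $Q^{i/2}$. The trace formula and Lemma~\ref{lem:betti} now bound \eqref{eq:homog} by $2(2|S||Z|)^{2\nu+2}Q^{-d/2}$. As $d\geq4c\nu$, we have $2Q^{1-d/2}\leq Q^{-c\nu}$, and the theorem follows.
\end{proof}

\section{Frozen weights and universality}

\begin{notn} A function $g$ on $\F$ with $g(0)=0$ has an expansion $g=\sum_\chi\widehat g(\chi)\chi$ in multiplicative characters. We call $\widehat g(\chi_0)$ its mean, and put $\|g\|_\wedge=\sum_\chi|\widehat g(\chi)|$. A density on $\F^e$ is a nonnegative function $\omega$ with average $1$. For a density, $\|\omega\|_\wedge$ is the sum of the absolute values of its additive Fourier coefficients; note that $\omega\leq\|\omega\|_\wedge$. An interval is a set of consecutive powers of $\varepsilon$. The level sets of $\Phi_\varepsilon$ and their multiplicative translates are intervals of length $h$.
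\end{notn}

We begin with a smoothed form of \cite[Lemma~2.3]{BP} and a variant of \cite[Lemma~2.4]{BP}.

\begin{lemma}\label{lem:smooth} Let $B$ be an interval of length $h$ and let $0<\beta\leq1/2$. There are functions $0\leq g^-\leq q1_B\leq g^+$, vanishing at $0$, with means in $[1-\beta,1+\beta]$ and $\|g^\pm\|_\wedge=O(q\log(1/\beta))$.
\end{lemma}

\begin{proof} Let $b=\lceil\beta h\rceil$. Let $g^\pm$ be $q/b$ times the multiplicative convolution of the characteristic functions of two suitably placed intervals of lengths $h\pm(b-1)$ and $b$. The inequalities and the claim on the means are clear. Suppose that $\chi(\varepsilon)=e^{2\pi ia/(Q-1)}$ with $0<|a|\leq(Q-1)/2$. The sum of $\chi$ over an interval is at most $(Q-1)/(2|a|)$ in absolute value, so
$$|\widehat{g^\pm}(\chi)|\leq\min\big(2,\ q/|a|,\ q^2/(\beta a^2)\big).$$
Summing over $a$ gives the last claim.
\end{proof}

\begin{lemma}\label{lem:weil} Let $L_1,\ldots,L_P$ be nonconstant, pairwise nonproportional affine functions on $\F^e$, and let $\omega$ be a density. Then $\E_v\,\omega(v)\prod_i\chi_i(L_i(v))$ is within $3P\|\omega\|_\wedge Q^{-1/2}$ of $1$ if all the $\chi_i$ are principal, and of $0$ otherwise.
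\end{lemma}

\begin{proof} The first case is clear. In the second we may assume that $\chi_1\neq\chi_0$, and replace $\omega$ by an additive character. Cut $\F^e$ into parallel lines on which $L_1$ is not constant. For all but a proportion $P/Q$ of these lines, no other $L_i$ vanishes at the zero of $L_1$. On such a line the sum is at most $P\sqrt Q+P$ in absolute value, by Weil's bound for mixed sums \cite{Weil}.
\end{proof}

\begin{lemma}\label{lem:indep} Let $\nu$ be large in terms of $k$, and let $\log Q\geq\nu^2$. Let $S\subseteq\F$ be separated by at least one vector, and let $\omega$ be a density on $\F^\nu$ with $\|\omega\|_\wedge\leq Q^{1/10}$. Let $g_{t,z}$ be functions of mean $1$ with $\|g_{t,z}\|_\wedge\leq\Lambda$, where $\Lambda\geq3$ and $\Lambda^{|S||Z|}\leq Q^{c\nu/2}$. Then
$$\Big|\E_w\,\omega(w)\sep_S(w)\prod_{t\in S}\prod_{z\in Z}g_{t,z}(t+\ip zw)-1\Big|\leq Q^{-1/4}.$$
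\end{lemma}

\begin{proof} Put $P=|S||Z|$ and $\theta=2^{-c\nu}$. Since $P\leq\nu\log Q$, we have $(2P)^{2\nu+2}=Q^{o(1)}$ as $\nu\to\infty$. Expand the product into characters. By Theorem~\ref{thm:sum}, the terms with more than $\theta P$ nonprincipal characters contribute at most $Q^{1/10-c\nu/2+o(1)}$.

The absolute values of the coefficients of the other terms add up to at most $(e\Lambda/\theta)^{\theta P}=Q^{o(1)}$. Since some vector separates $S$, those which do not separate it lie on at most $P^2$ hyperplanes. So removing $\sep_S$ changes the average of each product of characters by at most $P^2Q^{-9/10}$. For the same reason the functions $t+\ip zw$ are pairwise nonproportional. By Lemma~\ref{lem:weil} these terms contribute $1+O(Q^{-2/5+o(1)})$.
\end{proof}

\begin{notn} Write $X=Y\times Z$, where $Y=C_{k_1}\times\cdots\times C_{k_{m-1}}$ (a single point if $m=1$). For $y\in Y$ and $u=(T,w_1,\ldots,w_{m-1})$ put $t_y(u)=T+\sum_{i<m}y_iw_i$. At the point $(y,z)$ the neuron applies $\Phi_\varepsilon$ to $t_y(u)+\ip zw$.
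\end{notn}

The next lemma uses Bohr sets to localise the parameters so that separation becomes automatic.

\begin{lemma}\label{lem:bohr} Let $n$ be large and $Q\geq2^{N/n}$. One can attach to every $v\in\F^m\times\F^\nu$ densities $\omega'_v$ on $\F^m$ and $\omega_v$ on $\F^\nu$, with $\|\omega'_v\|_\wedge,\|\omega_v\|_\wedge\leq e^{n^4}$ and $\E_v\,\omega_v(w)=1$ for every $w$, such that all but a proportion $1/(3N)$ of the $v$ have the following property. If $u,u'\in\operatorname{supp}\omega'_v$, $w\in\operatorname{supp}\omega_v$ and $y,y'\in Y$, then $t_y(u)$ and $t_{y'}(u')$ are not linked by $w$, and they are different unless $y=y'$.
\end{lemma}

\begin{proof} Consider the linear forms
$$L(u,w)=t_{y'}(u)-\alpha t_y(u)+\ip\delta w,$$
where either $(\alpha,\delta)\in\Delta$, or $(\alpha,\delta)=(1,0)$ and $y\neq y'$. They are nonzero, and there are at most $2N^2$ of them. Choose $n^2$ independent uniform additive characters $\psi_i$ of $\F$, and put $\|a\|=\max_i|\psi_i(a)-1|$. This function is even and subadditive. For $a\neq0$ the mean of $|\psi_i(a)-1|^2$ is $2$, so $\|a\|<1$ has probability at most $(2/3)^{n^2}$. We can therefore fix the $\psi_i$ so that all the $\|L(v)\|$ are at least $1$, except for a proportion at most $2N^2((2/3)^{n^2}+Q^{-1})\leq1/(3N)$ of the $v$.

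By the pigeonhole principle there is a set $V\subseteq\F$ with $|V|\geq Qe^{-O(n^2\log n)}$ such that $\|\zeta\zeta'(a-a')\|<1/(2n+2)$ for all $a,a'\in V$ and $\zeta,\zeta'\in\mu$. Add to each coordinate of $v$ an independent difference of two independent uniform elements of $V$, and let $\omega'_v(u)\omega_v(w)$ be the density of the resulting point. The density of one such difference has nonnegative Fourier coefficients with sum $Q/|V|$, which gives the bound on the norms. Finally, $t_{y'}(u')-\alpha t_y(u)+\ip\delta w$ differs from $L(v)$ by a sum of $2n+2$ terms $\pm\zeta\zeta'(a-a')$. So it is nonzero whenever $\|L(v)\|\geq1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}] We may assume that $\eta\leq1$. We fix $k,\eta$ and let $\gamma\to0$; the symbol $o(\cdot)$ refers to this limit. Note that $n\geq1/\gamma$, $N\geq2^n$, $\nu\geq n/2$ and $Q\geq q^{N/n}$. Fix a $v$ with the property in Lemma~\ref{lem:bohr}, write $\omega'=\omega'_v$ and $\omega=\omega_v$, and fix $f:X\to C_q$.

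Apply Lemma~\ref{lem:smooth} with $1-\beta=2^{-\eta/2}$ and divide $g^-$ by its mean. For each $x\in X$ we get a function $g_x$ of mean $1$, supported on $\Phi_\varepsilon^{-1}(f(x))$, with
$$0\leq g_x\leq q^{1+\eta/2},\qquad\|g_x\|_\wedge\leq\Lambda=q^K,$$
where $K\geq2$ depends only on $\eta$. Put
$$W(u,w)=\prod_{(y,z)\in X}g_{(y,z)}(t_y(u)+\ip zw).$$
If $W(u,w)\neq0$ then $(u,w)$ realises $f$. Expand $W$ into characters and write $W=W_0+W_1$, where $W_0$ collects the terms with at most $N/n^2$ nonprincipal characters. Both parts are real. The absolute values of the coefficients of $W_0$ add up to at most $\Theta=(en^2\Lambda)^{N/n^2}$. We have $\Theta^n=q^{o(N)}$, and hence $\Theta=Q^{o(1)}$. If $z\mapsto\ip zw$ is injective on $Z$, then Lemma~\ref{lem:weil} in the variable $u$ gives
\begin{equation}\label{eq:main-term}
\E_u\,\omega'(u)W_0(u,w)\geq1/2.
\end{equation}

Put $r=\lfloor\sqrt\gamma\,n/m\rfloor$. For small $\gamma$ we have $r\geq\sqrt\gamma\,n/(2m)\geq1/(2\sqrt\gamma)$, $4r\leq n$, and
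\begin{equation}\label{eq:budget}
\Lambda^{2rN}\leq Q^{2Krm}\leq Q^{c\nu/2}.
\end{equation}
We claim that
\begin{equation}\label{eq:moment}
\E_w\,\omega(w)\big(\E_u\,\omega'(u)W_1(u,w)\big)^{2r}\leq2q^{-2N}.
\end{equation}
The left side is the expectation of
$$\mathcal I=\E_w\,\omega(w)\prod_{j=1}^{2r}W_1(u_j,w),$$
where $u_1,\ldots,u_{2r}$ are independent with density $\omega'$. Let $S$ be the set of all the $t_y(u_j)$. Every $w\in\operatorname{supp}\omega$ separates $S$. We say that two distinct indices $i,j$ share $y$ if $t_y(u_i)=t_y(u_j)$; by Lemma~\ref{lem:bohr} there are no other coincidences among these values. Call $j$ isolated if it shares fewer than $|Y|/(2n^2)$ points $y$ with the other indices altogether.

\emph{Tuples with an isolated index $j$.} Every term of $W_1(u_j,w)$ has more than $N/n^2$ nonprincipal characters. So there is an unshared $y$ over which it has at least $|Z|/(2n^2)\geq2^{-c\nu}|Z|$ of them. The other factors do not involve $t_y(u_j)$. Hence Theorem~\ref{thm:sum} applies to every term in the expansion of $\mathcal I$, and by \eqref{eq:budget}
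$$|\mathcal I|\leq e^{n^4}(4rN)^{2\nu+2}Q^{-c\nu/2}\leq Q^{-2m}\leq q^{-2N}.$$

\emph{Tuples with no isolated index.} Let $Y_j$ be the set of points which $j$ shares with smaller indices. Let $\rho_j$ be the rank of the linear forms $t_y$ $(y\in Y_j)$, and put $\rho=\sum_j\rho_j$. By Lemma~\ref{lem:elem}(a), if $Y_j$ is not empty then
\begin{equation}\label{eq:rank}
|Y_j|/|Y|\leq2^{\rho_j-m}\leq\rho_j/m.
\end{equation}
Use $|W_1|\leq W+\Theta$ and multiply out. In each resulting product bound the factors of $W(u_j,w)$ with $y\in Y_j$ by $q^{1+\eta/2}$. The remaining values $t_y(u_j)$ are distinct, so by \eqref{eq:budget} and Lemma~\ref{lem:indep} the remaining factors have average at most $2$. Thus
$$|\mathcal I|\leq2(2\Theta)^{2r}q^{(1+\eta/2)N\rho/m}.$$
Given $u_1,\ldots,u_{j-1}$, a prescribed value of $\rho_j$ forces $u_j$ into one of at most $(2r|Y|)^{\rho_j}$ affine subspaces of codimension $\rho_j$. As $\omega'\leq e^{n^4}$, a prescribed sequence $(\rho_j)$ has probability at most $e^{O(n^5)}Q^{-\rho}$. Since $Q\geq q^{(1+\eta)N/m}$, the tuples with this sequence contribute at most
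\begin{equation}\label{eq:overlap}
q^{o(N)-\eta N\rho/(2m)}.
\end{equation}

Join two indices if they share at least $|Y|/n^3$ points. If no index is isolated then every index has a neighbour, because $4r\leq n$. The graph then has at most $r$ components, so after a permutation at least $r$ indices have a smaller neighbour. By \eqref{eq:rank} we then have $\rho\geq r\max(1,m-3\log_2n)$. If $m\geq6\log_2n$, this gives $\rho/m\geq r/2$. Otherwise it gives $\rho/m\geq r/m\geq\sqrt n/(72\log_2^2n)$. In both cases $\rho/m\geq6/\eta$ for small $\gamma$. The quantity $\mathcal I$ is symmetric in the $u_j$, and there are only $(2r)!\,(m+1)^{2r}=q^{o(N)}$ pairs of a permutation and a sequence $(\rho_j)$. By \eqref{eq:overlap} the tuples with no isolated index contribute at most $q^{-2N}$. This proves \eqref{eq:moment}.

Suppose that $z\mapsto\ip zw$ is injective on $Z$ and that no $(u,w)$ realises $f$. Then $W(u,w)=0$ for all $u$, so $\E_u\,\omega'(u)W_1(u,w)\leq-1/2$ by \eqref{eq:main-term}. We apply \eqref{eq:moment} and sum over all $f$. It follows that the $w$ which are injective on $Z$ but not $m$-universal have $\omega$-measure at most $2\cdot4^rq^{-N}\leq1/(3N)$. Averaging over $v$, we see that they form a proportion at most $2/(3N)$ of $\F^\nu$. Injectivity fails for a proportion at most $N^2/Q\leq1/(3N)$, and the theorem is proved.
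\end{proof}

\section{The critical field size and the Poisson law}

\begin{notn} We now work in the setting of Theorem~\ref{thm:poisson}, so $m=1$, $Z=X$, $\nu=n$, and $Q\gg q^N$. Implied constants may depend on all fixed parameters. For a given $w$, deleting one threshold affects at most one function, so we may assume that $0\notin\cT$. Choose $w\in\F^n$ and $f,f':X\to C_q$ independently and uniformly. Let $\cR$ and $\cR'$ be the sets of $T\in\cT$ for which $(w,T)$ realises $f$ and $f'$, respectively. Let $\mathcal E$ be the event that $\cR$ and $\cR'$ are disjoint and $w$ separates their union.
\end{notn}

\begin{lemma}\label{lem:cluster} The probability that $\mathcal E$ fails is at most $e^{O(n)}(25/32)^{n^2}$.
\end{lemma}

\begin{proof} The expected number of equal or linked pairs in $\cR\times\cR'$ is at most $|\cT|(N^2+1)q^{-2N}$, which is negligible. For $T\in\cT$ and $(\alpha,\delta)\in\Delta$, let $p(T,\alpha,\delta)$ be the probability that $T$ and $T'=\alpha T-\ip\delta w$ realise the same function with the weights $w$. The expected number of linked pairs in $\cR\times\cR$, including the diagonal, is at most $q^{-N}\sum p(T,\alpha,\delta)$, and similarly for $\cR'$. As $q^{-N}|\cT||\Delta|=e^{O(n)}$, it suffices to show that $p(T,\alpha,\delta)=O((25/32)^{n^2})$.

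Put $\phi(y)=\alpha^{-1}(y-\delta)$, so that $T'+\ip yw=\alpha(T+\ip{\phi(y)}w)$. The map $\phi$ is a bijection of $\F^n$ with at most one fixed point. So we can greedily choose $M=n^2$ points $y\in X$ such that the $2M$ vectors $y,\phi(y)$ are distinct and nonzero. Since $T\neq0$, the affine functions $T+\ip yw$ and $T+\ip{\phi(y)}w$ are pairwise nonproportional. Each of the $q^M$ choices of common outputs at these points confines the $2M$ functions to given intervals of length $h$. Lemma~\ref{lem:weil}, applied to the majorants $g^+$ with $\beta=1/4$, gives
$$p(T,\alpha,\delta)\leq q^M\cdot q^{-2M}\big((5/4)^{2M}+e^{O(M)}Q^{-1/2}\big)=O\big((25/32)^M\big).\qedhere$$
\end{proof}

\begin{lemma}\label{lem:factorial} Fix $a,b\geq0$. Let $J_{a,b}$ be the number of tuples in $\cR^a\times\cR'^b$ whose entries are distinct and form a set separated by $w$. Then $\E J_{a,b}\to\lambda^{a+b}$.
\end{lemma}

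\begin{proof} Put $s=a+b$, and condition on $f$ and $f'$. All but $O(|\cT|^{s-1})$ tuples in $\cT^s$ have no two entries with ratio in $\mu$. For these, separation fails only on at most $s^2N^2<Q$ hyperplanes. So $(1+o(1))|\cT|^s$ tuples have distinct entries and are separated by some $w$, and the other tuples contribute nothing.

Fix a tuple of the first kind. It is counted by $J_{a,b}$ when $w$ separates it and $sN$ values $t+\ip xw$ lie in prescribed intervals. Bound the characteristic functions of these intervals from both sides by Lemma~\ref{lem:smooth} with $\beta=N^{-2}$. The products of the means of the $g^\pm$ are $1+o(1)$. After normalising the means we may apply Lemma~\ref{lem:indep} with $\omega=1$ and $\Lambda=O(n)$, because $\Lambda^{sN}=e^{O(N\log n)}\leq Q^{cn/2}$. So the tuple is counted with probability $(1+o(1))q^{-sN}$, uniformly in the tuple and in $f,f'$.
\end{proof}

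\begin{proof}[Proof of Theorem~\ref{thm:poisson}] Let $\kappa$ and $\kappa'$ be the largest sizes of subsets of $\cR$ and $\cR'$ separated by $w$. We have $\kappa(\kappa-1)\cdots(\kappa-s+1)\leq J_{s,0}$, so every moment of $\kappa$ is bounded by Lemma~\ref{lem:factorial}. The same holds for $\kappa'$. Fix a separated subset of $\cR$ of size $\kappa$. Every element of $\cR$ which is not linked to itself belongs to this subset or is linked to one of its members. Hence
$$J_{a,b}\leq(N^2+1)^{a+b}\kappa^a\kappa'^b,\qquad\textrm{and so}\qquad\E J_{a,b}^2\leq e^{O(n)}.$$
By Lemma~\ref{lem:cluster} and the Cauchy--Schwarz inequality, the complement of $\mathcal E$ contributes $o(1)$ to $\E J_{a,b}$.

On $\mathcal E$ the number $J_{a,b}$ is the product of the $a$-th falling factorial of $|\cR|$ and the $b$-th falling factorial of $|\cR'|$. So the joint factorial moments of $|\cR|1_{\mathcal E}$ and $|\cR'|1_{\mathcal E}$ tend to $\lambda^{a+b}$. By the method of moments $(|\cR|,|\cR'|)$ converges in distribution to a pair of independent Poisson variables with mean $\lambda$. Finally
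$$\E_w\,\pi_a(w)=\Pr(|\cR|=a),\qquad\E_w\,\pi_a(w)^2=\Pr(|\cR|=|\cR'|=a).$$
Therefore the mean of $\pi_a(w)$ tends to $e^{-\lambda}\lambda^a/a!$ and its variance tends to zero.
\end{proof}

\begin{thebibliography}{99}
\bibitem{BBD} A.~Beilinson, J.~Bernstein and P.~Deligne, \emph{Faisceaux pervers}, Ast\'erisque \textbf{100} (1982), 5--171.
\bibitem{BP} V.~Bovdi and A.~P\'al, \emph{Proofs of strong forms of the Bovdi--Geche universality conjecture and a complex analogue}, arXiv:2610.35645.
\bibitem{CDO} D.~C.~Cohen, A.~Dimca and P.~Orlik, \emph{Nonresonance conditions for arrangements}, Ann. Inst. Fourier \textbf{53} (2003), 1883--1896.
\bibitem{Cover} T.~M.~Cover, \emph{Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition}, IEEE Trans. Electron. Comput. \textbf{14} (1965), 326--334.
\bibitem{DE} H.~Davenport and P.~Erd\H os, \emph{The distribution of quadratic and higher residues}, Publ. Math. Debrecen \textbf{2} (1952), 252--265.
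\bibitem{Deligne} P.~Deligne, \emph{La conjecture de Weil. II}, Publ. Math. IH\'ES \textbf{52} (1980), 137--252.
\bibitem{Illusie} L.~Illusie, \emph{Th\'eorie de Brauer et caract\'eristique d'Euler--Poincar\'e (d'apr\`es P.~Deligne)}, Ast\'erisque \textbf{82--83} (1981), 161--172.
\bibitem{KatzACT} N.~M.~Katz, \emph{Affine cohomological transforms, perversity, and monodromy}, J. Amer. Math. Soc. \textbf{6} (1993), 149--222.
\bibitem{KatzBetti} N.~M.~Katz, \emph{Sums of Betti numbers in arbitrary characteristic}, Finite Fields Appl. \textbf{7} (2001), 29--44.
\bibitem{KS} M.~Kwan and L.~Sauermann, \emph{Resolution of the quadratic Littlewood--Offord problem}, arXiv:2312.13826.
\bibitem{MSW} B.~McDonald, A.~Sahay and E.~L.~Wyman, \emph{The VC dimension of quadratic residues in finite fields}, arXiv:2210.03789.
\bibitem{Odlyzko} A.~M.~Odlyzko, \emph{On subspaces spanned by random selections of $\pm1$ vectors}, J. Combin. Theory Ser. A \textbf{47} (1988), 124--133.
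\bibitem{Peralta} R.~Peralta, \emph{On the distribution of quadratic residues and nonresidues modulo a prime number}, Math. Comp. \textbf{58} (1992), 433--440.
\bibitem{SESN} K.~Shinagawa, R.~Eriguchi, S.~Satake and K.~Nuida, \emph{Private simultaneous messages based on quadratic residues}, arXiv:2209.01859.
\bibitem{Verdier} J.-L.~Verdier, \emph{Sp\'ecialisation de faisceaux et monodromie mod\'er\'ee}, Ast\'erisque \textbf{101--102} (1983), 332--364.
\bibitem{Weil} A.~Weil, \emph{On some exponential sums}, Proc. Nat. Acad. Sci. USA \textbf{34} (1948), 204--207.
\end{thebibliography}
\end{document}
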